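\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Condensation at Zero Temperature in Large Evolutionary\\
Sherrington--Kirkpatrick Games with Learning Rate above $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the {\tt EvoSK} model of Lesmana, Feng, Chen and Lai, $N$ agents learn on a
spin-glass landscape, and the least fit is repeatedly replaced by a newcomer with a
random exploration temperature. Simulations suggest a bounded evolved temperature
density that does not depend on $N$. We prove that this cannot persist as
$N\to\infty$. For typical couplings and every initial state with incentives of the
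natural size, the density averaged over $N\ln N$ or more consecutive replacements has
a peak of height at least $c\ln N$. For learning rates $\alpha>1/2$, a positive
fraction of its mass condenses at temperatures $O(1/\ln N)$. The same happens for any
couplings that keep a positive fraction of the incentives of order one. For every
$\alpha$, the mean temperature returns below any fixed positive level within
$O(N\ln N)$ expected steps, and below $5/\ln N$ within $O(N^{3/2}\ln N)$. The scale
$1/\ln N$ is optimal: we construct initial states from which reaching $o(1/\ln N)$
takes superpolynomial expected time.
\end{abstract}

\maketitle

\section{Introduction}

Repeated removal of the weakest member of a population is one of the simplest routes
to self-organized criticality \cite{BS}. Lesmana, Feng, Chen and Lai \cite{LFCL}
recently combined it with reinforcement learning in the Sherrington--Kirkpatrick (SK)
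game \cite{GBB}. In their model, {\tt EvoSK}, selection acts on each agent's
exploration temperature. They find that the evolved temperature density is enriched
below $T_\times\approx0.33$, which they identify with the edge of ergodicity breaking,
and that it levels off near $6.3$ as $T\to0$. They report the same death-rate profile
for $N=128$ to $1024$, and they argue heuristically that a steady mixture of warm and
cold agents becomes exactly critical as $N\to\infty$. This raises two questions. Can
the evolved density have a bounded thermodynamic limit? If not, which temperature
scale does selection produce?

We answer both by following the agents who act against their own incentive. Such an
error gives a negative fitness, and the deepest error determines who is replaced.
Among $N$ agents, errors at incentives of order one remain plentiful until
temperatures fall to order $1/\ln N$. While they are plentiful, the coldest agents are
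shielded from selection, and mutation keeps adding to their number. A related
shielding effect is invoked in Ref.~\cite{LFCL} to exclude supercritical states. We
show that shielding does not stop at any positive temperature.

Three results follow. They hold for large $N$ and for the update rules in
Sec.~\ref{sec:model}. Statements about the SK model concern typical couplings and
initial incentives of Euclidean norm at most $2.1\sqrt N$.

First, for learning rates $\alpha>1/2$, which include the main value $0.75$ of
Ref.~\cite{LFCL}, the time-averaged temperature distribution acquires an atom at zero.
The atom forms within $O(N\ln N)$ replacements. For every $\alpha$, the maximum of the
time-averaged density grows at least like $\ln N$.

Second, for every $\alpha$, the mean temperature of the whole population collapses
recurrently. It reaches $5/\ln N$ in polynomial expected time, whereas some initial
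states need superpolynomial expected time to reach $o(1/\ln N)$.

Third, on a star network started from its ordered state, we compute the growth and the
shape of the condensate exactly.

Condensation under selection and memoryless mutation goes back to Kingman
\cite{Kingman}; see also Ref.~\cite{DM}. Brotto, Bunin and Kurchan \cite{BBK} studied
aging and condensation at low mutation rates. Guiol, Machado and Schinazi \cite{GMS}
showed that types shielded from extremal removal accumulate, and we use the same
accounting. In those models a type carries its own fitness. Here fitness is generated
by a non-reversible spin-glass dynamics, and we control its effect on selection
without solving that dynamics. Our slow initial states are gapped states, whose use as
dynamical bottlenecks is due to Sellke \cite{Sellke}. Their existence was shown by
Minzer, Sah and Sawhney for binary couplings \cite{MSS}, and by Dandi, Gamarnik and
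Zdeborov\'a for Gaussian couplings with $o(N)$ exceptional spins \cite{DGZ}. Both
proofs use numerical input. We need Gaussian couplings and control of every spin, and
we prove that version analytically for a small gap.

\section{\label{sec:model}Model}

\subsection{Learning with Extremal Replacement}

We use the reduced form of {\tt EvoSK} given in Ref.~\cite{LFCL}. Agent $i$ has an
incentive $Q_i\in\mathbb R$ and a temperature $T_i\in(0,2]$. At each time
$t=0,1,\dots$ the agents draw independent actions $\sigma_i(t)=\pm1$ with means
$\tanh[Q_i(t)/T_i(t)]$. The incentives are then updated by
\begin{equation}
Q(t+1)=rQ(t)+\alpha J\sigma(t),\qquad r=1-\alpha\in(0,1).
\label{eq:update}
\end{equation}
Selection takes place at the times $t=kn$, which we call \emph{round} $n$. The integer
$k\ge1$ is fixed, and Ref.~\cite{LFCL} uses $k=3$. The \emph{victim} of a round is the
agent with the least fitness $\sigma_i(t)Q_i(t)$, with ties going to the smallest
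index. Its incentive is set to zero before Eq.~\eqref{eq:update} is applied, and its
temperature is redrawn uniformly from $[0,2]$. As in the equations of
Ref.~\cite{LFCL}, fitness is evaluated with the incentive from which the action was
drawn. Our proofs use this convention.

The SK couplings are symmetric, with zero diagonal and independent $\mathcal N(0,1/N)$
entries above it. A statement holds for \emph{typical} $J$ if it holds on a set of SK
couplings of probability $1-o(1)$. All other probabilities refer to the dynamics at
fixed $J$. Typically $\|J\|\le2.1$. A state is \emph{admissible} if
$\|Q\|_2\le2.1\sqrt N$, and the dynamics then preserves admissibility. The initial
state of Ref.~\cite{LFCL}, with $Q=0$ and independent uniform temperatures, is
admissible.

Throughout, $\alpha$ and $k$ are fixed and $N$ is large. The letters $c$ and $C$ denote
positive constants that may depend on the fixed parameters. They do not depend on $N$,
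on $J$, or on the initial state.

\subsection{Errors and Shielding}

An agent \emph{errs} if its action is opposite to the sign of its incentive, where
$\operatorname{sign}0=+1$. This happens with probability
\begin{equation}
p_i=\frac1{1+e^{2|Q_i|/T_i}},\qquad
\tfrac12e^{-2|Q_i|/T_i}\le p_i\le e^{-2|Q_i|/T_i}.
\label{eq:p}
\end{equation}

\begin{lemma}\label{lem:shield}
For $x>0$ let $\Lambda(x)=\sum_{i:|Q_i|\ge x}p_i$. Given the state at a round, the
victim has temperature at most $x/(2\ln N)$ with probability at most
$e^{-\Lambda(x)}+N^{-3}$.
\end{lemma}

\emph{Proof.} Except with probability $e^{-\Lambda(x)}$, some agent with $|Q_i|\ge x$
errs. The victim then has fitness at most $-x$, so it also errs with $|Q_i|\ge x$. An
agent with $T_i\le x/(2\ln N)$ does this with probability at most $N^{-4}$. \done

\section{Condensation, Collapse, and Their Scales}

\subsection{Selection-Induced Condensation}

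Fix $0<a\le b$ and $0<\delta\le1/3$. Call a round \emph{live} if at least $3\delta N$
agents have $a\le|Q_i|\le b$. No other property of the game is needed to produce a
condensate.

\begin{theorem}\label{thm:cond}
\emph{(i)} Fix $\eta\in(0,1)$ and put $\ell=\lfloor\delta N\ln N/(4b)\rfloor$. For any
matrix $J$, any initial state and any given window of $\ell$ consecutive rounds, the
following holds with probability $1-O(1/N)$. If every round of the window is live, then
in all but $\lceil\eta\ell\rceil$ of these rounds
\begin{equation}
\#\Big\{i:T_i\le\frac{4b}{\ln N}\Big\}\ge\frac{\eta\delta a}{20b}\,N .
\label{eq:cond}
\end{equation}

\emph{(ii)} Let $\alpha>1/2$. There are $a,b,\delta,L$, depending only on $\alpha$, such
that for typical $J$ and every admissible initial state, every round $n\ge L$ is live.
\end{theorem}

The evolved density of Ref.~\cite{LFCL} is measured by averaging over time and over
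runs. Accordingly, let $\rho$ be the expected empirical temperature distribution,
averaged over a given stretch of consecutive rounds.

\begin{corollary}\label{cor:density}
Take typical $J$, any admissible initial state, and any stretch of at least $N\ln N$
rounds. For every $\alpha\in(0,1)$,
\begin{equation}
\sup_{\theta>0}\frac{\rho([0,\theta])}{\theta}\ge c\ln N .
\label{eq:peak}
\end{equation}
If $\alpha>1/2$, then also $\rho([0,C/\ln N])\ge c$. In that case every weak limit of
$\rho$ as $N\to\infty$ has an atom at zero.
\end{corollary}

The observed cap on the density therefore cannot be independent of $N$. In terms of the
balance relation of Ref.~\cite{LFCL}, which makes the stationary density inversely
proportional to the rescaled death rate $Nh(T)$, the floor of $Nh(T)$ is at most
$C/\ln N$. The corollary itself does not assume stationarity.

The orders in the corollary are attained. With independent uniform initial
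temperatures, only $N+n$ temperatures have been drawn before round $n$. The expected
density at that round is therefore at most $(N+n)/(2N)$. Over the first
$\lceil N\ln N\rceil$ rounds, the peak thus has height $\Theta(\ln N)$, and only $o(1)$
of the mass lies at temperatures $o(1/\ln N)$.

\subsection{Recurrent Collapse of the Mean Temperature}

A condensate might coexist with a steady warm population. The next theorem excludes
this on the SK landscape. Write $\bar T=N^{-1}\sum_iT_i$, and let $\tau_\theta$ be the
first time at which $\bar T\le\theta$.

\begin{theorem}\label{thm:collapse}
Let $\alpha\in(0,1)$. For typical $J$ the following hold.

\emph{(i)} For every admissible initial state and every $\theta\in[5/\ln N,2]$,
\begin{equation}
\E\,\tau_\theta\le C\,e^{5/(2\theta)}\,N\ln N .
\label{eq:upper}
\end{equation}

\emph{(ii)} For every $\theta\in(0,1]$ there is an admissible initial state with
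\begin{equation}
\Prob\Big(\tau_\theta\ge\frac{e^{c/\theta}}{2N}\Big)\ge\frac12 .
\label{eq:lower}
\end{equation}
The constants do not depend on $\theta$.
\end{theorem}

By the Markov property, part (i) applies afresh at every time. Suppose that the
empirical temperature distribution stays within $o(1)$ of a fixed law throughout a given
stretch much longer than $N\ln N$, with probability bounded away from zero. Then that
law must be the point mass at zero.

The two parts together identify the temperature scale that selection is guaranteed to
reach. The worst-case expected time is $O(N^{3/2}\ln N)$ at $\theta=5/\ln N$, and it is
superpolynomial whenever $\theta=o(1/\ln N)$. Part (ii) rests on the following property
of the landscape, in which $\lambda_i(s)=s_i(Js)_i$ is the local stability of spin $i$.

\begin{proposition}\label{prop:gap}
There is $\gamma>0$ such that, for typical $J$, some $s\in\{\pm1\}^N$ and some site $v$
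satisfy $|\lambda_v(s)|\le\gamma/4$ and $\lambda_i(s)\ge3\gamma/4$ for all $i\ne v$.
\end{proposition}

Gapped states are believed to be hard to find \cite{HS}. Part (ii) is a worst-case
statement, and we do not claim that a random start reaches one of them.

\subsection{Exact Condensate on a Star Network}

Take $N$ leaves and a hub $0$, with $J_{0i}=J_{i0}=1$ and all other couplings zero.
Start from $Q_0=N$ and $Q_i=1$ at the leaves, with independent uniform temperatures.

\begin{theorem}\label{thm:star}
Fix $\beta\in(0,1)$. On the star network at round $\lfloor\beta N\ln N\rfloor$, the
empirical temperature distribution converges in probability to
\[
\beta\,\delta_0+(1-\beta)\,\mathcal U[0,2].
\]
For each $y>0$, the fraction of agents with $T_i\le2y/\ln N$ converges in probability to
$\beta\min(y,1)$.
\end{theorem}

The condensate grows linearly on the time scale $N\ln N$, while the rest of the
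population keeps the distribution of the mutation kernel. For general couplings,
shielding therefore cannot remove the warm population in $o(N\ln N)$ rounds.

\section{Conclusions}

The bounded evolved density seen in simulations of {\tt EvoSK} does not survive the
limit $N\to\infty$. Its peak grows at least logarithmically, it develops an atom at zero
when $\alpha>1/2$, and the mean temperature keeps returning to order $1/\ln N$. These
results are asymptotic and do not contradict the measurements at the simulated sizes.
For example, $5/\ln N$ falls below the measured value $\bar T\approx0.13$ only when
$\ln N>38$.

We have not shown that the population stays cold between collapses, so the time-averaged
atom may have mass less than one. For $\alpha\le1/2$ we prove the divergent peak and the
recurrent collapse, but not the atom. Our results also leave open whether the cold
population is marginally stable and has scale-free avalanches.

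\appendix

\section{\label{app:method}Method}

This appendix contains the estimates on incentives that the dynamical arguments need.

\subsection{Expected Number of Errors}

In an admissible state, $\sum_i|Q_i|\le2.1N$. Let $G$ be a set of agents with
$\sum_{i\in G}T_i\ge SN$. Since $T_i\le2$, Eq.~\eqref{eq:p} and Jensen's inequality with
weights $T_i$ give
\begin{equation}
\sum_{i\in G}p_i\ge\frac14\sum_{i\in G}T_ie^{-2|Q_i|/T_i}
\ge\frac{SN}4\,e^{-4.2/S}.
\label{eq:jensen}
\end{equation}

\subsection{Why Incentives Stay of Order One}

We prove Theorem~\ref{thm:cond}(ii). Since $r<1/2$, we can choose $\delta\in(0,1/6)$ with
$2r^{1-6\delta}<1$. Put $b=2.1/\sqrt\delta$ and $a=br^L$, with $L$ chosen below. Let
$t\ge L$. If site $i$ was not replaced at any of the times $t-L,\dots,t-1$, then
\[
Q_i(t)=(Jw)_i+r^LQ_i(t-L),\qquad w=\alpha\sum_{l=0}^{L-1}r^l\sigma(t-1-l).
\]
There are at most $2^{LN}$ possible vectors $w$, and each satisfies
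$2\alpha-1\le|w_j|\le1$ for all $j$.

For fixed $w$, the Gaussian vector $Jw$ has covariance
\[
N^{-1}\big[\operatorname{diag}(\|w\|_2^2-2w_i^2)+ww^{\mathsf T}\big]
\succeq\tfrac12(2\alpha-1)^2\,\mathbb I .
\]
Bounding its marginal densities, any $m$ given coordinates all lie in $(-2a,2a)$ with
probability at most $(Cr^L)^m$, where $C$ does not depend on $L$. Take $L$ so large that
$Cr^L<1$. The probability that some $w$ has at least $(1-6\delta)N$ such coordinates is
at most
\[
\big[2^{L+1}(Cr^L)^{1-6\delta}\big]^N .
\]
By the choice of $\delta$, this tends to zero if $L$ is a large enough constant.

For typical $J$, every $w$ therefore has at least $6\delta N$ coordinates with
$|(Jw)_i|\ge2a$. By admissibility, at most $\delta N$ sites have $r^L|Q_i(t-L)|>a$, and
at most $\delta N$ have $|Q_i(t)|>b$. At most $L\le\delta N$ sites were replaced. This
leaves $3\delta N$ agents with $a\le|Q_i(t)|\le b$. \done

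\subsection{Sparse Perturbations Move Almost Every Field}

\begin{lemma}\label{lem:sparse}
For typical $J$ the following holds. For every $\zeta\in\{0,\pm1\}^N$ with $u\ge1$
nonzero entries and every integer $m\in[3\sqrt{uN},N]$, fewer than $m$ coordinates
satisfy
\[
|(J\zeta)_i|\le\frac m{100N}\sqrt{\frac uN}.
\]
\end{lemma}

\emph{Proof.} Outside the support of $\zeta$, the coordinates of $J\zeta$ are independent
$\mathcal N(0,u/N)$ variables. Each satisfies the inequality with probability at most
$m/(100N)$. Since $u\le m/9$, a violation requires at least $m/2$ of them to do so. This
has probability at most $(e/50)^{m/2}\le e^{-1.4m}$. Using $\ln z\le\sqrt z$, the number
of vectors $\zeta$ is at most $(2eN/u)^u\le e^{\sqrt{2euN}}\le e^{0.8m}$. The sum over
$u$ and $m$ is at most $N^2e^{-1.8\sqrt N}$. \done

\section{Theoretical Analysis of the Condensation Phenomenon}

The analysis has three steps. We first prove condensation in live rounds. We then show
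that the agents' own errors keep the incentives away from zero, which gives the collapse
for every $\alpha$. Finally we deduce the bound on the density. Let $\mathcal F_t$ denote
the history just before the actions of time $t$ are drawn.

\subsection{Accumulation of Shielded Agents}

We prove Theorem~\ref{thm:cond}(i). Put $\theta_+=4b/\ln N$ and $\theta_-=a/(2\ln N)$.
Let $X_n$ count the agents with $T_i\le\theta_+$ at round $n$. Let $n_1$ be the first
round of the window with $X_n\le\delta N$. Equation~\eqref{eq:cond} holds before $n_1$,
so we may assume that $n_1$ exists.

\emph{(a) The count $X_n$ rises slowly.} The number of newcomers in the window with
temperature at most $\theta_+$ is binomial with mean at most $\delta N/2$. Except with
probability $e^{-cN}$, it is at most $\delta N$. Then $X_n\le2\delta N$ from $n_1$ to the
end of the window.

\emph{(b) Meanwhile the coldest agents survive.} In a live round with $X_n\le2\delta N$,
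at least $\delta N$ agents have $a\le|Q_i|\le b$ and $T_i>\theta_+$. Each of them has
$p_i\ge N^{-1/2}/2$, so $\Lambda(a)\ge\delta\sqrt N/2$. By Lemma~\ref{lem:shield}, the
probability that some such round of the window removes an agent with $T_i\le\theta_-$ is
at most $2\ell N^{-3}$.

\emph{(c) They soon form a positive fraction.} Since $n_1$ is a stopping time, the
temperatures drawn in the $\lceil\eta\ell\rceil$ rounds starting at $n_1$ are independent
and uniform. The expected number of them below $\theta_-$ is
$(1+o(1))\eta\delta aN/(16b)$. Except with probability $e^{-cN}$, there are at least
$\eta\delta aN/(20b)$. If all rounds of the window are live, (a) and (b) show that these
agents survive to its end. This gives Eq.~\eqref{eq:cond} from round
$n_1+\lceil\eta\ell\rceil$ onward. \done

\subsection{Why a Warm Population Cannot Persist}

\begin{lemma}\label{lem:warm}
There is $c_1>0$ such that the following holds for typical $J$ and every admissible
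initial state. Let $\theta\in[5/\ln N,2]$ and
$\varepsilon_\theta=c_1e^{-5/(2\theta)}/\ln N$. Let $t\ge1$ be a selection time. On the
event $\bar T(t-1)>\theta$,
\[
\Prob\big(\text{the victim at time $t$ has temperature at most }\varepsilon_\theta
\mid\mathcal F_{t-1}\big)\le2N^{-3}.
\]
\end{lemma}

\emph{Proof. (a) Parameters.} Set
\[
d=\frac\theta{100},\quad M=\Big\lceil\frac2d\Big\rceil\le\frac3d,\quad
\kappa=\frac{d^2}5,\quad\nu=c_0e^{-4.4/\theta},\quad x=\frac{\alpha\kappa\sqrt\nu}{300}.
\]
Choose the absolute constant $c_0$ so that, for all $\theta\in(0,2]$,
\[
\nu\le\frac\theta4e^{-4.2/\theta}\qquad\text{and}\qquad\nu\le\frac{\kappa^2}{108}.
\]
Since $x$ is a constant multiple of $\theta^2e^{-2.2/\theta}$, we can choose $c_1$ so that
$\varepsilon_\theta\le x/(2\ln N)$ for all such $\theta$. For $\theta\ge5/\ln N$ we have
$\nu N\ge c_0N^{0.12}$ and $M\le60\ln N$.

\emph{(b) Few incentives are near zero.} By Eq.~\eqref{eq:jensen}, the error
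probabilities at time $t-1$ sum to at least $\nu N$. Choose a set $F$ of agents with
$\nu N\le\sum_{i\in F}p_i\le\nu N+1/2$, and condition on the actions outside $F$. Call an
outcome of the actions in $F$ \emph{bad} if at least $dN$ coordinates of
\[
\tilde Q=rQ(t-1)+\alpha J\sigma(t-1)
\]
lie in $(-x,x)$.

Draw $M$ independent outcomes. Two of them differ at $i\in F$ with probability
$2p_i(1-p_i)\in[p_i,2p_i]$. Except with probability $M^2e^{-c\nu N}$, every pair therefore
differs in between $\nu N/2$ and $3\nu N$ places. We claim that in this case the outcomes
cannot all be bad.

Write the difference of a pair as $2\zeta$. If coordinate $i$ of $\tilde Q$ lies in
$(-x,x)$ for both outcomes, then $|(J\zeta)_i|<\kappa\sqrt\nu/300$. We apply
Lemma~\ref{lem:sparse} with $m=\lfloor\kappa N\rfloor\ge\kappa N/2$. Its hypothesis holds
because $\nu\le\kappa^2/108$, and its threshold is at least
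$(\kappa/200)\sqrt{\nu/2}\ge\kappa\sqrt\nu/300$. So each pair shares fewer than $\kappa N$
small coordinates. If all $M$ outcomes were bad, their sets of small coordinates would
have a union of size at least
\[
MdN-\tfrac12M^2\kappa N\ge2N-0.9N>N .
\]
This is impossible, which proves the claim.

The probability $q$ of a bad outcome thus satisfies $q^M\le M^2e^{-c\nu N}$. Hence
$q\le\exp(-N^{0.1})$.

\emph{(c) Shielding.} The state at time $t$ agrees with $(\tilde Q,T(t-1))$ at all but at
most one site. If the outcome is not bad, the set $G=\{i:|Q_i(t)|\ge x\}$ satisfies
\[
\sum_{i\in G}T_i(t)\ge\theta N-2dN-2\ge0.97\,\theta N .
\]
Since $4.2/(0.97\cdot5)<0.87$, Eq.~\eqref{eq:jensen} gives $\Lambda(x)\ge N^{0.1}$.
Lemma~\ref{lem:shield} completes the proof. \done

\emph{Proof of Theorem~\ref{thm:collapse}(i).} Let $\Delta_n$ be the change, caused by
round $n\ge1$, in the number of agents with $T_i\le\varepsilon_\theta$. The event
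$\{\tau_\theta\ge kn\}$ belongs to $\mathcal F_{kn-1}$. On it, Lemma~\ref{lem:warm} gives
\[
\E[\Delta_n\mid\mathcal F_{kn-1}]\ge\varepsilon_\theta/2-2N^{-3}\ge\varepsilon_\theta/4 .
\]
For every $n_0$, the sum $\sum_{n=1}^{n_0}\Delta_n\one\{\tau_\theta\ge kn\}$ telescopes and
is at most $N$. Taking expectations and letting $n_0\to\infty$ gives
$\E\lfloor\tau_\theta/k\rfloor\le4N/\varepsilon_\theta$. This is Eq.~\eqref{eq:upper}.
\done

\subsection{The Time-Averaged Density}

We prove Corollary~\ref{cor:density}. For $\alpha>1/2$, discard the rounds before $L$ and
cut the stretch into windows of $\ell$ rounds. Complete windows cover at least half of the
stretch. Theorem~\ref{thm:cond} with $\eta=1/2$ gives $\rho([0,4b/\ln N])\ge c$.

For general $\alpha$, use windows of $\ell'=\lfloor N\ln N/80\rfloor$ rounds. Let $X_n$ and
$Y_n$ count the temperatures at most $\theta_1=10/\ln N$ and at most $\theta_2=N^{-2/3}$,
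respectively. If $X_n>N/8$ throughout the first half of a window, then the window average
of $X_n/(N\theta_1)$ is at least $c\ln N$.

Otherwise let $n_1$ be the first round of the window with $X_n\le N/8$. The window produces
on average at most $N/16$ temperatures below $\theta_1$. Except with probability $o(1)$,
therefore, $X_n\le N/4$ from $n_1$ to the end of the window. For these $n\ge1$ we have
$\bar T(kn-1)>5/\ln N$. Since $\theta_2\le\varepsilon_{5/\ln N}$, Lemma~\ref{lem:warm} shows
that no agent with $T_i\le\theta_2$ is removed in these rounds, again except with
probability $o(1)$. Outside a further event of probability $o(1)$, the
$\lfloor\ell'/4\rfloor$ rounds starting at $n_1$ produce at least $\ell'\theta_2/16$ such
agents. They are present throughout the last quarter of the window, so the window average
of $Y_n/(N\theta_2)$ is at least $c\ln N$.

Taking expectations and summing over windows gives
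\[
\frac{\rho([0,\theta_1])}{\theta_1}+\frac{\rho([0,\theta_2])}{\theta_2}\ge c\ln N ,
\]
which implies Eq.~\eqref{eq:peak}. \done

\section{Optimality of the Scales}

\subsection{Initial States That Resist Cooling}

We first deduce Theorem~\ref{thm:collapse}(ii) from Proposition~\ref{prop:gap}. Typically
$\max_{ij}|J_{ij}|\le\gamma/8$. Start from $Q=Js$, with every temperature equal to
$2\theta$. This state is admissible.

As long as no agent other than $v$ has erred, we have $|Q_v|\le\gamma/4$ and
$s_iQ_i\ge\gamma/2$ for all $i\ne v$. Every victim is then $v$, and
$\bar T\ge2\theta(N-1)/N>\theta$. At each step, an agent other than $v$ errs with
probability at most $Ne^{-\gamma/(2\theta)}$. A union bound over time gives
Eq.~\eqref{eq:lower} with $c=\gamma/2$. \done

\subsection{Existence of Gapped States with One Weak Site}

We prove Proposition~\ref{prop:gap}, with notation local to this subsection. The
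second-moment scheme follows Refs.~\cite{GL,MSS,DGZ}, and the Gaussian first moment is as
in Ref.~\cite{ADLO}. The idea of using permutation symmetry to pass from positive to high
probability is from Ref.~\cite{MSS}. We choose an energy at which the resulting inequality
can be checked by hand.

We use four standard facts.
\begin{enumerate}
\item[(F1)] Increasing the covariance of a centered Gaussian vector in the semidefinite
order cannot increase the probability of a symmetric convex set \cite{Anderson}.
\item[(F2)] Linear images of log-concave laws are log-concave. A log-concave density on
$\mathbb R$ is bounded by the reciprocal of its standard deviation \cite{LV}.
\item[(F3)] Conditioning a Gaussian vector on a convex set does not increase the variance
of a linear functional \cite{BL}. This also applies after any exponential tilt. Hence, if
the functional $U$ originally has variance at most one, its conditioned law satisfies
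$\E e^{z(U-\E U)}\le e^{z^2/2}$ for all real $z$.
\item[(F4)] A Lipschitz function $\Gamma$ of independent standard Gaussians satisfies
Talagrand's inequality \cite{Talagrand}:
\[
\operatorname{Var}\Gamma\le C\sum_e
\frac{\|\partial_e\Gamma\|_2^2}{1+\ln(\|\partial_e\Gamma\|_2/\|\partial_e\Gamma\|_1)} .
\]
\end{enumerate}
In steps (a)--(e) we give $J$ independent $\mathcal N(0,2/N)$ diagonal entries. They are
removed in step (f).

\emph{(a) First moment.} Let $g$ be a standard Gaussian and let $\gamma\ge0$ be small. Put
$P=\Prob(g\ge\gamma)$ and $\mu=\E[g\mid g\ge\gamma]$. For a configuration $s$, write
$S=\sum_i\lambda_i(s)$ and
\[
W_s=e^{-\mu S/2}\,\one\Big\{\min_i\lambda_i(s)\ge\gamma,\ |S-\mu N|\le\sqrt N,\
\|\lambda(s)\|_2^2\le4N\Big\}.
\]
The vector $\lambda(s)$ has covariance $\mathbb I+\one\one^{\mathsf T}/N$. Its density
relative to the standard Gaussian law is $2^{-1/2}e^{S^2/(4N)}$, and
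$S^2/(4N)-\mu S/2\ge-\mu^2N/4$. For independent standard Gaussians conditioned to exceed
$\gamma$, the last two constraints in $W_s$ hold with probability bounded below. Thus
\begin{equation}
\E W_s\ge cP^Ne^{-\mu^2N/4}.
\label{eq:first}
\end{equation}

\emph{(b) Decoupling two configurations.} Fix $q_1<1$, and let $s,s'$ have overlap
$q=s\cdot s'/N$ with $|q|\le q_1$. Let $A_\pm=\{i:s_is_i'=\pm1\}$. These classes have sizes
$a_\pm N$, where $a_\pm=(1\pm q)/2$. Split $\lambda_i(s)=x_i+y_i$ into the contributions
from the class of $i$ and from the other class. Then $\lambda_i(s')=x_i-y_i$, and the
vectors $x$ and $y$ are independent. Put $X=\sum_ix_i$ and $z_i=x_i-\gamma$. If
$W_sW_{s'}\ne0$, then $W_sW_{s'}=e^{-\mu X}$ and
\begin{equation}
|y_i|\le z_i\ \text{ for all }i,\qquad|X-\mu N|\le\sqrt N,\qquad\|x\|_2^2\le4N .
\label{eq:both}
\end{equation}

Fix $x$ compatible with Eq.~\eqref{eq:both}, and let $K=\prod_i[-z_i,z_i]$. Let $\tilde y$
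have independent centered Gaussian coordinates, with variance $a_\mp$ on $A_\pm$. We claim
that
\begin{equation}
\Prob(y\in K)\le C\,\Prob(\tilde y\in K).
\label{eq:decouple}
\end{equation}
Write $\one_\pm$ for the indicator vector of $A_\pm$, and put
$D=(\one_+-\one_-)\cdot\tilde y$. The covariance of $y$ is that of $\tilde y$ plus
$(\one_+\one_-^{\mathsf T}+\one_-\one_+^{\mathsf T})/N$. It exceeds the covariance of
$\tilde y$ given $D=0$ by the positive semidefinite matrix
\[
\frac{(a_-\one_++a_+\one_-)(a_-\one_++a_+\one_-)^{\mathsf T}}{2a_+a_-N}.
\]
By (F1),
\[
\Prob(y\in K)\le\Prob(\tilde y\in K\mid D=0)=\Prob(\tilde y\in K)\,f_K(0)/f(0),
\]
where $f$ is the density of $D$ and $f_K$ is its density given $\tilde y\in K$. Here
$f(0)\ge c/\sqrt N$. Since $\sum z_i\ge cN$ and $\sum z_i^2\le4N$, a positive fraction of
the $z_i$ exceed a positive constant. The variance of $D$ given $\tilde y\in K$ is
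therefore at least $cN$, and (F2) gives $f_K(0)\le C/\sqrt N$. This proves
Eq.~\eqref{eq:decouple}.

The restrictions of $x$ to $A_+$ and $A_-$ are independent, with covariances
$a_\pm\mathbb I+\one_\pm\one_\pm^{\mathsf T}/N$. Let $\bar x_\pm$ be their averages. The
density of $x$, relative to independent coordinates of variance $a_\pm$ on $A_\pm$, is
$\frac12\exp[N(\bar x_+^2+\bar x_-^2)/4]$.

\emph{(c) The second-moment exponent.} Under these independent laws, the pair
$(x_i+\tilde y_i,x_i-\tilde y_i)$ is standard Gaussian with correlation $\pm q$ on $A_\pm$.
Let $P_\pm$ be the probability that both entries exceed $\gamma$. Let $m_\pm$ be the mean
of $x_i$ given this event, and put $\bar m=a_+m_++a_-m_-$. Write $\tilde\E$ for expectation
with every pair conditioned in this way. For any real $\vartheta$, step (b) gives
\[
\E W_sW_{s'}\le CP_+^{a_+N}P_-^{a_-N}e^{-\mu^2N+|\vartheta-\mu|\sqrt N}\,
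\tilde\E\,e^{N(\bar x_+^2+\bar x_-^2)/4-\vartheta(X-\mu N)} .
\]
The variables $U_\pm=\sqrt N(\bar x_\pm-m_\pm)$ are independent and satisfy (F3).
Linearizing the square with an auxiliary Gaussian $g$ gives
\[
\tilde\E\,e^{zU_\pm+U_\pm^2/4}\le\E\,e^{(z+g/\sqrt2)^2/2}=\sqrt2\,e^{z^2}.
\]
We apply this with $z=\sqrt N(m_\pm/2-\vartheta a_\pm)$ and choose
$\vartheta=(2\bar m-\mu)/(1+q^2)$. Together with Eq.~\eqref{eq:first}, this yields
\begin{gather}
\frac{\E W_sW_{s'}}{(\E W_s)^2}\le Ce^{N\Psi_\gamma(q)+|\vartheta-\mu|\sqrt N},
\label{eq:second}\\
\Psi_\gamma(q)=\sum_\pm a_\pm\ln\frac{P_\pm}{P^2}
+\frac12\Big[m_+^2+m_-^2-\mu^2-\frac{(2\bar m-\mu)^2}{1+q^2}\Big].\nonumber
\end{gather}
Both $\Psi_\gamma(q)$ and $\vartheta-\mu$ are smooth in $(\gamma,q)$, even in $q$, and zero
at $q=0$. Hence, for $|q|\le q_1$,
\begin{equation}
|\vartheta-\mu|\le Cq^2,\qquad|\Psi_\gamma(q)-\Psi_0(q)|\le C\gamma q^2 .
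\label{eq:perturb}
\end{equation}

\emph{(d) The exponent at zero gap.} Let $I(q)=\sum_\pm a_\pm\ln(1\pm q)$. We show that
\begin{equation}
\Psi_0(q)\le I(q)-cq^2 .
\label{eq:zero}
\end{equation}
Take $0<q<1$, and put $\omega=(2/\pi)\arcsin q$ and $z=\omega^2$. The Gaussian quadrant
formulas give
\[
P_\pm/P^2=1\pm\omega,\qquad m_\pm=\mu\,\frac{1\pm q}{1\pm\omega}.
\]
By Gibbs' inequality, the first term of $\Psi_0$ is at most $I(q)$.

For the second term, define $p$ by $q=\omega[1+p(1-z)]$. Then
$p=[\phi(z)-\phi(1)]/(1-z)$, where $\phi(z)=\sin(\pi\sqrt z/2)/\sqrt z$. On $[0,1]$ the
power series of $\phi''$ alternates, with decreasing terms and a positive first term. So
$\phi$ is convex there, and
\[
\tfrac12=-\phi'(1)\le p\le\phi(0)-\phi(1)=\tfrac\pi2-1<\tfrac35 .
\]
Put $Y=[1+p(1-z)]^2\ge1$ and $H=4p-2p^2(1+z)\ge0.96$. Since
$m_\pm/\mu=1\pm p\omega(1\mp\omega)$, we have
\[
q^2=zY,\qquad\frac{m_+^2+m_-^2}{\mu^2}-1=1-zH,\qquad\frac{2\bar m}\mu-1=1+2p^2z(1-z).
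\]
The bracket in $\Psi_0$, multiplied by $(1+q^2)/\mu^2$, is therefore at most
\begin{align*}
&(1+zY)(1-zH)-1-4p^2z(1-z)\\
&\qquad=z\big[1-2p-p^2+z(4p^2-2p+p^2z-YH)\big]\le-z/4 .
\end{align*}
The last step uses $1-2p-p^2\le-1/4$ and $5p^2-2p\le0.6\le YH$. Since
$z\ge(2q/\pi)^2$, Eq.~\eqref{eq:zero} follows.

\emph{(e) Summing over overlaps.} For every overlap, bounding $W_{s'}$ by its maximum and
using Eq.~\eqref{eq:first} gives
\[
\E W_sW_{s'}/(\E W_s)^2\le CP^{-N}e^{-\mu^2N/4+\sqrt N}.
\]
At $\gamma=0$, the exponential rate of this bound is $\ln2-1/(2\pi)$. Choose $q_1<1$ with
$I(q_1)>\ln2-1/(4\pi)$. The fraction of configurations $s'$ with $|q|>q_1$ is at most
$2e^{-NI(q_1)}$. For small $\gamma$, they contribute $o(1)$ to the average of the ratio
over $s'$.

For $|q|\le q_1$, the fraction with overlap $q$ is at most $CN^{-1/2}e^{-NI(q)}$. Fix
$\gamma>0$ small enough. By Eqs.~\eqref{eq:second}--\eqref{eq:zero}, these overlaps
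contribute at most $C\sum_qN^{-1/2}e^{-cNq^2}\le C$. Thus $Z=\sum_sW_s$ satisfies
$\E Z^2\le C(\E Z)^2$. By the Cauchy--Schwarz inequality, with probability at least $c$
some configuration has all its stabilities at least $\gamma$.

\emph{(f) The weak site, and high probability.} We return to couplings with zero diagonal
and define
\[
\Gamma=\max_{s,v}\ \min\Big\{-|\lambda_v(s)|,\ \min_{i\ne v}\lambda_i(s)-\gamma\Big\}.
\]
Apply step (e) to the first $N-1$ spins, with auxiliary diagonal entries. With probability
$1-o(1)$, rescaling, removing the diagonal and adding the last spin change all their
stabilities by $o(1)$. The field on the last spin is an independent $\mathcal N(0,1-1/N)$
variable. Hence $\Prob(\Gamma\ge-\gamma/8)\ge c$.

As a function of the standard Gaussians $\sqrt NJ_{ij}$, $i<j$, the variable $\Gamma$ is
Lipschitz and piecewise linear. Almost everywhere, its gradient has exactly $N-1$ nonzero
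entries, each of size $N^{-1/2}$. By permutation symmetry, each entry is nonzero with
probability $2/N$. So $\|\partial_e\Gamma\|_2^2=2/N^2$ and
$\|\partial_e\Gamma\|_2/\|\partial_e\Gamma\|_1=\sqrt{N/2}$. By (F4),
$\operatorname{Var}\Gamma\le C/\ln N$. Chebyshev's inequality now gives first
$\E\Gamma\ge-\gamma/8-o(1)$ and then $\Prob(\Gamma\ge-\gamma/4)\to1$. \done

\subsection{Solution of the Star Network}

We prove Theorem~\ref{thm:star}. Put $n=\lfloor\beta N\ln N\rfloor$. Each conclusion below
holds with probability $1-o(1)$, simultaneously for all rounds up to $n$.

\emph{(a) The oldest erring leaf is replaced.} Suppose that the hub has always played
$+1$. A leaf born $j$ rounds ago then has $Q_i=1-r^{kj}$, and an initial leaf has $Q_i=1$.
At every step, each leaf has mean action at least $\tanh(\alpha/2)$. Except with
probability $e^{-cN}$ per step, the hub therefore keeps an incentive of at least $cN$, does
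not err, and is not replaced. We may thus fix its action at $+1$. List all leaves in order
of birth, with the initial leaves ordered by index. If any leaf errs in a round, the victim
is the earliest one that does.

\emph{(b) Hot leaves are rarely overtaken.} Fix $\epsilon\in(0,1)$ with
$\beta(1+\epsilon)<1$. Call a leaf \emph{hot} if $T_i\ge2(1+\epsilon)/\ln N$, and
\emph{cold} if $T_i\le2(1-\epsilon)/\ln N$. For each fixed $y>0$, the number of leaves born
by round $n$ with $T_i\le2y/\ln N$ is $(\beta y+o(1))N$.

During the life of a given hot leaf, a later leaf can be replaced only in a round in which
no earlier leaf errs. In each round of this kind, the given leaf is itself replaced with
conditional probability at least $N^{-1/(1+\epsilon)}/2$. By a union bound, no hot leaf
outlives more than $N^{1-\epsilon/2}$ later leaves.

At any round, consider the segment of the birth list that starts at the earliest living hot
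leaf. All but $o(N)$ of its members are alive. It contains every living hot leaf, so its
length is at least $cN$. There are only polynomially many possible segments. By Hoeffding's
inequality, each one of length at least $cN$ has an empirical distribution function
uniformly within $o(1)$ of that of $\mathcal U[0,2]$. Up to $o(N)$ leaves, the population
thus consists of a uniformly distributed segment and of earlier leaves that are not hot.

\emph{(c) Almost all cold leaves survive.} By (b), at every round at least $cN$ leaves have
$T_i\ge1$. So some leaf errs in every round, and only erring leaves are replaced. A cold
leaf errs in some round up to $n$ with probability at most
\[
\sum_{j=1}^{n+1}N^{-(1-r^{kj})/(1-\epsilon)}=o(1).
\]
Indeed, each term is at most $N^{-\alpha}$, and all but a bounded number are at most
$N^{-1-\epsilon/2}$. Hence all but $o(N)$ of the cold leaves are alive at round $n$.

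At round $n$, the living leaves outside the segment therefore number between
$(\beta(1-\epsilon)-o(1))N$ and $(\beta(1+\epsilon)+o(1))N$. None of them is hot, and they
include all but $o(N)$ of the cold leaves. Letting $\epsilon\to0$ proves both limits. \done

\end{document}
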